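# The Price of Bit Reversal for Prefix Scans with Few Rotation Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordered prefix scan on $n=2^m$ packed slots takes $m$ cyclic rotations in natural order. Bkakria, Mbodj, Omar, and Yaich showed that it also takes $m$ in bit-reversed order. We ask whether the two layouts remain equally cheap when only $K$ rotation offsets have keys. We work in their model, where the local operations are monoid composition and public selection.

Put $N=2^{m/K}$. Natural order always attains the known counting lower bound, which lies between $KN-K$ and $KN$. Bit-reversed order is known to attain it when $K$ divides $m$. For fixed $K\ge2$ and all large $m$ not divisible by $K$, we prove that the bit-reversed optimum is
$$KN+\Theta(\sqrt N).$$
Both previously known bounds are therefore strict in this range. The lower bound holds even for circuits that need only be correct over the three-element carry monoid. We also show that a new choice of keys alone brings the original scan to $KN+O(\sqrt{mN})$ calls, at monoid depth $m$ and with $2m-1$ compositions.

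## 1 Introduction

**Keys, calls, and layouts.** A packed ciphertext moves data between slots by cyclic rotation, and each offset needs its own evaluation key. An evaluator with few keys builds the missing offsets from repeated calls. The cost of a computation thus depends on the key budget as well as on the placement of the data.

Bkakria, Mbodj, Omar, and Yaich [BMOY26] study this cost for prefix products in a possibly noncommutative monoid, with radix carry propagation as the main application. Their replicated scan handles bit-reversed data with the optimal $m$ rotations, so this layout is free when keys are plentiful. With $K\le m$ keys, they place the optimal number of calls between
$$L(m,K)=\min\Big\{\sum_{j=1}^K(C_j-1):\ C_j\in\mathbb Z_{\ge1},\ \prod_{j=1}^KC_j\ge2^m\Big\}$$
and the cost $U(m,K)$ of a balanced dyadic construction. If $N=2^{m/K}$ and $\theta$ is the fractional part of $m/K$, then
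$$KN-K\le L(m,K)<KN,\qquad U(m,K)=\frac{1+\theta}{2^\theta}\,KN-K.$$
These bounds agree when $K\mid m$. Otherwise their leading terms differ, and [BMOY26] leaves the gap open.

**Is bit reversal still free?** The bound $L$ takes no account of the layout. The construction behind $U$ uses powers of two because bit-reversed blocks are cosets of subgroups. This suggests comparing the two layouts under the same key budget. Let $R_{\rm nat}(m,K)$ and $R_{\rm br}(m,K)$ be the minimum numbers of calls in natural and bit-reversed order, with the keys chosen freely. The second quantity is $R^\star_{\rm pref}(m,K)$ in [BMOY26].

**Main theorem.** The following holds for both inclusive and exclusive scans, in the model of Section 3.1.

> **Theorem 1.** Fix $K\ge2$. For every $m\ge K$, one has $R_{\rm nat}(m,K)=L(m,K)$. As $m\to\infty$ through integers not divisible by $K$,
> $$R_{\rm br}(m,K)=K\cdot2^{m/K}+\Theta\big(2^{m/(2K)}\big),$$
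> where the second term is positive and its constants depend only on $K$. The lower bound also applies to circuits required to be correct only over the carry monoid.

For fixed $K$ and large $m$, the price $R_{\rm br}-R_{\rm nat}$ is thus zero when $K\mid m$ and of order $\sqrt N$ otherwise.

**Contributions.**

1. **A lower bound that depends on the layout.** A circuit that comes within a small multiple of $\sqrt N$ of the counting bound forces an impossible rational approximation to $2^\theta$ (Section 4).
2. **Better keys for the replicated scan.** Offsets synthesized from mixtures of keys achieve the optimal leading term for fixed $K$. With two keys, an explicit choice beats $U(m,2)$ for every odd $m\ge21$ (Section 5.1).
3. **A matching second-order term.** A modified scan reduces the excess to $O(\sqrt N)$ (Sections 5.2 and 5.3).

**Scope and limitations.** The asymptotic results keep $K$ fixed. We do not determine the constant in the second term, or small cases such as $(m,K)=(7,2)$. The circuit of Section 5.3 uses many compositions and live vectors, and we claim no practical speedup. The lower bound assumes that a slot holds one monoid element. Some such assumption is necessary: if slots could hold arbitrary tuples, $L(m,K)$ calls would deliver all inputs to all slots in any layout.

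**Organization.** Section 2 explains the ideas informally. Section 3 gives the model and settles natural order. Sections 4 and 5 prove the two bit-reversed bounds, and Section 6 discusses earlier work.

## 2 Technical Overview

### 2.1 Tilting the keys

Record a route through the circuit by the number of times it uses each key. These count vectors lie in a box in $\mathbb Z^K$. The box must represent all $n$ displacements, and its side lengths add up to the number of calls plus $K$. An efficient box is nearly a cube of side $N$.

The dyadic construction assigns a subgroup quotient to each axis, which makes every side a power of two. We instead generate the quotient by $b$ calls of one key followed by one call of another. Traversing a quotient of size $2^\alpha$ then uses about $2^\alpha b$ calls of the first key, a number we can tune to $N$. The tilt wastes about $2^\alpha$ calls and leaves a residual problem at scale $b$. The two costs balance at $\sqrt N$.

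### 2.2 Why the tilt must be paid for

Routes ending near a far face of the box use almost every call of one key. A call moves only one value per slot, so once the other keys are nearly exhausted, many of these routes must travel inside a common aggregate. An aggregate represents a logical interval. In bit-reversed order, it therefore contains a subgroup coset.

This produces a lattice with many points in a thin slab and none immediately beside the slab. Combining the faces gives a short lattice vector whose multiples remain close to an axis. If the excess is much smaller than $\sqrt N$, integrality puts the vector exactly on the axis. We then recover a relation between a side of the box and a power of two, which is impossible when $K\nmid m$.

## 3 Model and Preliminaries

Throughout, $n=2^m$ and $N=2^{m/K}$. In asymptotic statements $K\ge2$ is fixed, $m$ is large, and implied constants depend only on $K$. The standard basis of $\mathbb Z^K$ is $e_1,\dots,e_K$.

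### 3.1 Packed circuits

We use the model of [BMOY26]. A wire carries a vector of elements of a monoid with product $\diamond$, indexed by $\mathbb Z_n$. Circuits are acyclic and data independent. Constants, copying, public slotwise selection, and slotwise composition are free. A *call* with offset $g$ moves the entry in every slot $p$ to slot $p+g$. All calls use offsets from a list of keys $g_1,\dots,g_K$.

The input $x_i$ and the output $x_0\diamond\cdots\diamond x_i$ occupy slot $i$ in natural order and slot $\operatorname{rev}_m(i)$ in bit-reversed order. An exclusive scan omits the factor $x_i$. One free composition turns an exclusive scan into an inclusive one. We therefore prove lower bounds for inclusive scans and construct exclusive scans. The quantities $R_{\rm nat}$ and $R_{\rm br}$ refer to circuits that work over every monoid.

The *carry monoid* has three elements: kill, generate, and the identity, propagate. A product equals its last nonidentity factor, if it has one.

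### 3.2 Blocks and the replicated scan

A *level-$d$ block* is an aligned logical interval of length $2^d$. Under bit reversal, it occupies one residue class modulo $2^{m-d}$, that is, a coset of $H_d=2^{m-d}\mathbb Z_n$. Given the keys, define
$$\varphi(a)=\sum_{j=1}^Ka_jg_j\in\mathbb Z_n,\qquad \Lambda_d=\varphi^{-1}(H_d)\subseteq\mathbb Z^K.$$
These lattices increase with $d$, and $\Lambda_0=\ker\varphi$.

At level $d$, the replicated scan of [BMOY26] holds two values in each slot. The value $A$ is the product of the slot's block, and $E$ is the slot's exclusive prefix within that block. Rotating $A$ by $2^{m-d-1}$ supplies the product of the sibling block, after which both values are updated locally. Since $A$ has period $2^{m-d}$, **any offset of $2$-adic valuation $m-d-1$ has the same effect**.

We will also advance several levels at once. For this, each slot needs the product of its larger block, and the product $Z$ of the current blocks that precede its own within the larger block. The former becomes $A$, and $Z\diamond E$ becomes $E$.

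### 3.3 The natural-order benchmark

**Proposition 2.** $R_{\rm nat}(m,K)=L(m,K)$.

*Proof.* The lower bound is the counting argument of [BMOY26]. If key $j$ is called $C_j-1$ times, at most $\prod_jC_j$ displacements can reach the last output, which depends on all $n$ inputs.

Conversely, take optimal $C_1,\dots,C_K$ and put $P_j=\prod_{i<j}C_i$. Before stage $j$, let $A_i$ be the product of the window of $P_j$ inputs ending at $i$, truncated at index zero. Let $E_i$ be the same product without $x_i$.

Rotate $A$ by $P_j$ a total of $C_j-1$ times in succession. Slot $i$ sees all values $A_{i-kP_j}$ with $1\le k<C_j$ and $kP_j\le i$. It prepends their product, in logical order, to $A_i$ and $E_i$. This establishes the invariant for $P_{j+1}$, and $P_{K+1}\ge n$. ∎

## 4 Lower Bound and Lattice Rigidity

**Theorem 3.** For every $K\ge2$ there is $\varepsilon>0$ such that, for all large $m$ with $K\nmid m$, every bit-reversed scan over the carry monoid with at most $K$ keys makes more than $KN-K+\varepsilon\sqrt N$ calls.

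Fix the constants
$$\gamma=\frac{5^{1-K}}{32},\qquad M=\frac{10^K}{\gamma},\qquad \eta=\frac1{16M},\qquad q=\Big\lceil\frac{50^{K-1}}\gamma\Big\rceil .$$
Set $s=\varepsilon\sqrt N$, $h=\lceil2\cdot5^{K-1}s\rceil$, and $r=2h$. Choose $\varepsilon$ small enough that, for large $m$,
$$6Mr^2\le N/8.\tag{1}$$

Throughout this section, suppose for a contradiction that a correct circuit calls key $j$ exactly $c_j=C_j-1$ times, with $\sum_jC_j\le KN+s$. Unused keys have $c_j=0$. Let
$$Q=\prod_{j=1}^K\{0,\dots,c_j\}.$$

### 4.1 Routes and intervals

Unfold output $k$ into an ordered expression tree, resolving all public selections. Each node is a copy of a pair (gate, slot). For each input that occurs, mark its rightmost leaf.

**Lemma 4 (Marked leaves).** The marked leaves are $x_0,\dots,x_k$, in that order. Hence the marked leaves below any node form a logical interval. At most one copy of each pair (gate, slot) has marked leaves below it.

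*Proof.* Setting all inputs to propagate shows that every constant leaf is the identity. Changing one input to kill shows that precisely $x_0,\dots,x_k$ occur.

For $i<i'\le k$, set $x_i$ to kill, $x_{i'}$ to generate, and all other inputs to propagate. The output is generate, so the last occurrence of $x_{i'}$ follows that of $x_i$.

Two copies of one pair (gate, slot) root disjoint subtrees with the same inputs. The left copy therefore has no marked leaves. ∎

The *route* of a pair $i\le k$ is the path from the marked leaf $x_i$ to output $k$. It uses each call at most once. Its *count vector* $a\in Q$ records how many calls of each key it uses, so
$$\varphi(a)=\operatorname{rev}_m(k)-\operatorname{rev}_m(i).$$

Every residue $\delta$ is the displacement of at least $n/2$ routes. This is clear for $\delta=0$. If $\delta$ has valuation $v$, the lowest physical bit on which $p$ and $p+\delta$ differ is bit $v$. Thus $p$ logically precedes $p+\delta$ exactly when that bit of $p$ is zero.

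In particular, $\varphi(Q)=\mathbb Z_n$. The arithmetic–geometric mean inequality gives
$$0\le|Q|-n\le n(e^{s/N}-1)\le2sN^{K-1}.\tag{2}$$
Moreover, the nonnegative numbers $C_j/N-1-\ln(C_j/N)$ have sum at most $s/N$. Hence $C_j=(1+o(1))N$ for every $j$.

**Lemma 5 (Unique count vectors).** Suppose that $h\le a_j\le c_j-h$ and that $N/4\le a_i\le3N/4$ for all $i\ne j$. Then $a$ is the only point of $Q$ with residue $\varphi(a)$.

*Proof.* Suppose $a+\lambda\in Q$ with $0\ne\lambda\in\Lambda_0$. Then $C_i-|\lambda_i|\ge1+\min(a_i,c_i-a_i)$ for every $i$. The set $\{z\in Q:z+\lambda\in Q\}$ consequently has size
$$\prod_i(C_i-|\lambda_i|)>h(N/5)^{K-1}\ge2sN^{K-1}.$$
Deleting this set preserves $\varphi(Q)$, because each progression $z,z+\lambda,\dots$ keeps its last point in $Q$. Its size is therefore at most $|Q|-n$, contradicting (2). ∎

### 4.2 What one face forces

List the calls in topological order. A *time* is a cut in this list. At a given time, let $w_j$ be one plus the number of later calls of key $j$. Thus $w_j$ decreases in unit steps from $C_j\le2N$ to $1$.

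Call a lattice *$(j,w)$-gapped* if it contains no vector $v$ with
$$r\le|v_j|\le w/2\qquad\text{and}\qquad |v_i|\le N/8\quad(i\ne j).$$
This property passes to sublattices.

**Lemma 6 (Face lemma).** At any time with $w_j\ge6r$, there is a level $d$ such that $\Lambda_d$ is $(j,w_j)$-gapped and
$$\big|\{v\in\Lambda_d:\ |v_j|<r,\ |v_i|\le N/4\ \ (i\ne j)\}\big|\ \ge\ \gamma\prod_{i\ne j}\frac N{w_i}.\tag{3}$$

*Proof.* Let $F$ be the set of integer vectors with
$$c_j-2h<a_j\le c_j-h,\qquad 3N/8\le a_i\le5N/8\quad(i\ne j).$$
Then $|F|\ge h(N/5)^{K-1}$. By Lemma 5, at least $n|F|/2$ routes have their count vector in $F$. Each misses fewer than $2h$ calls of key $j$. It therefore uses at least $2h$ of the next $4h$ calls of that key. This gives at least $nh^2(N/5)^{K-1}$ incidences between these routes and these calls.

*Finding a shared node.* Label an incidence by the call $\tau$, the slot $p$ to which that call delivers, and the count vector $\beta$ of the remainder of the route. For $i\ne j$ there are at most $w_i$ choices of $\beta_i$. If $f$ calls of key $j$ follow $\tau$, then $f-2h<\beta_j\le f$. There are thus at most $8nh^2\prod_{i\ne j}w_i$ labels. Some label $(\tau,p,\beta)$ occurs at least
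$$4\gamma\prod_{i\ne j}\frac N{w_i}$$
times. Since $f\ge w_j-1-4h$ and $w_j\ge12h$, this label satisfies
$$\beta_j\ge w_j-6h\ge w_j/2.\tag{4}$$

The label determines the output slot $p+\varphi(\beta)$. By Lemma 4, it also determines a single node of that output's tree. Call the inputs of these incidences *critical*, and let $I$ be the interval of all marked leaves below the node. For $x\in I$, write $a(x)$ for the count vector of its route to this output. Every such vector has $a_j(x)\ge\beta_j$.

*Counting lattice points.* Let $d$ be maximal such that some level-$d$ block is contained in $I$ and contains a critical input. If $d<m$, each critical input lies in a level-$(d+1)$ block that meets $I$ without being contained in it. There are at most two such blocks. Hence the critical inputs lie in at most four level-$d$ blocks, which is also true if $d=m$.

One of these blocks contains at least a quarter of the critical inputs. Subtracting one of their count vectors from all of them gives distinct vectors of $\Lambda_d$. These are differences of points of $F$, which proves (3).

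*Establishing the gap.* Choose a critical input $x$ whose whole level-$d$ block lies in $I$. Suppose that $v\in\Lambda_d$ violates the gap, with its sign chosen so that $r\le v_j\le w_j/2$. The block of $x$ contains an input $x'$ with $\varphi(a(x'))=\varphi(a(x)+v)$.

By (4), the vector $a(x')-v_je_j$ lies in $Q$. It has the same residue as $a(x)+v-v_je_j$, which satisfies the hypotheses of Lemma 5. The two vectors are therefore equal. This gives
$$a_j(x')=a_j(x)+v_j>c_j-2h+r=c_j,$$
which is impossible. ∎

### 4.3 Combining the faces

Consider the first time at which some $w_j$ equals $6r$. Call this time $t_1$, and renumber the keys so that $j=1$. Up to time $t_1$, every $w_i$ is at least $6r$.

**Lemma 7 (A vector near the first axis).** At any time up to $t_1$ with $w_1\le\eta N$, some $\Lambda_d$ is $(i,w_i)$-gapped for every $i\ge2$ and contains a nonzero vector $v$ with
$$|v_1|\le Mw_1,\qquad |v_i|<r\quad(i\ge2).$$

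*Proof.* Apply Lemma 6 to each of the keys $2,\dots,K$. Let $d$ be the smallest level obtained, say for key $j$. Since the lattices are nested, $\Lambda_d$ has all the required gaps.

Cut the box in (3) into cells of width $Mw_1$ in coordinate $1$ and width $w_i/16$ in each coordinate $i\notin\{1,j\}$. Since $Mw_1\le N/16$ and $w_i\le2N$, the number of cells is at most
$$\frac N{Mw_1}\prod_{i\notin\{1,j\}}\frac{10N}{w_i}<\gamma\prod_{i\ne j}\frac N{w_i}.$$
Two lattice points share a cell. Their difference $v$ satisfies $|v_1|\le Mw_1$, $|v_j|<2r$, and $|v_i|\le w_i/16$ for the remaining $i$. All its coordinates have absolute value at most $N/8$, so the gaps force $|v_i|<r$ for every $i\ge2$. ∎

### 4.4 Proof of Theorem 3

Let $\pi:\mathbb Z^K\to\mathbb Z^{K-1}$ delete the first coordinate.

*Step 1: an exact axis vector.* Apply Lemma 7 at time $t_1$, obtaining a level $d_1$ and a vector $v$. Consider any $u\in\Lambda_{d_1}$ with $|u_1|\le6Mr$ and $\|\pi(u)\|_\infty<r$. We claim that $\|\pi(ku)\|_\infty<r$ for $1\le k\le r$.

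Indeed, the claim for $k-1$ gives $\|\pi(ku)\|_\infty<2r$, and (1) gives $|ku_1|\le N/8$. The gaps then yield the claim for $k$. Taking $k=r$ shows that the integer vector $\pi(u)$ is zero.

In particular, $v$ is a nonzero multiple of $e_1$. Subtracting multiples of $v$ removes the restriction on $u_1$, so
$$u\in\Lambda_{d_1},\quad\|\pi(u)\|_\infty<r\quad\Longrightarrow\quad\pi(u)=0.\tag{5}$$

*Step 2: the projected kernel is sparse.* Let $t_0<t_1$ be a time with $w_1=\lfloor\eta N\rfloor$. From now on, all $w_i$ refer to $t_0$. Lemma 7 gives a level $d_0$ and a vector $v'$. Put $d=\min(d_0,d_1)$.

The lattice $\Lambda_d$ is $(i,w_i)$-gapped for all $i\ge2$ and satisfies (5). It also contains a nonzero multiple of $e_1$ of length at most $N/16$. This is $v$ if $d=d_1$. Otherwise it is $v'$, which lies on the axis by (5).

Suppose $u\in\Lambda_0$ has $|u_i|\le w_i/16$ for all $i\ge2$. Reduce its first coordinate using this axis vector. The gaps and (5) then give $\pi(u)=0$. Thus a cell with side lengths $w_i/16$ contains at most one point of $\pi(\Lambda_0)$. Every cube of side $3N$ consequently contains at most
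$$50^{K-1}\prod_{i\ge2}\frac N{w_i}\tag{6}$$
points of $\pi(\Lambda_0)$.

*Step 3: a large set with small first coordinate.* Apply Lemma 6 to key $1$ at time $t_0$. It gives a $(1,w_1)$-gapped lattice $\Lambda_{d_2}$. Let $X\subseteq\Lambda_{d_2}$ be the set counted in (3).

Let $\nu$ be the least positive integer with $\nu e_1\in\Lambda_{d_2}$. This is the order of $g_1$ modulo $H_{d_2}$, so **$\nu$ is a power of two**. The gap forces $\nu>w_1/2$, since otherwise some multiple of $\nu$ would lie in $[r,w_1/2]$. In particular, $\pi$ is injective on $X$.

Also $g_1\notin H_{d_2}$. The subgroups of $\mathbb Z_n$ form a chain, so $H_{d_2}\subseteq\langle g_1\rangle$. Hence $\Lambda_{d_2}\subseteq\Lambda_0+\mathbb Ze_1$, and we conclude that
$$\pi(X)\subseteq\pi(\Lambda_0),\qquad|\pi(X)|\ge\gamma\prod_{i\ge2}\frac N{w_i}.\tag{7}$$

*Step 4: consecutive boxes along a line.* The translates $Q+\lambda$ with $\lambda\in\Lambda_0$ cover $\mathbb Z^K$. A point is covered more than once exactly when its residue has several preimages in $Q$. By (2), such residues form a fraction at most $2s/N$ of $\mathbb Z_n$. Averaging over $\varphi(z)$, we find a segment
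$$\{z+ye_1:-C_1\le y<(q+1)C_1\}$$
with only $O(s)$ multiply covered points.

Choose a translate $Q+\lambda^{(0)}$ containing $z$. For $k<q$, choose $Q+\lambda^{(k+1)}$ containing the first point of the line beyond $Q+\lambda^{(k)}$. Each translate covers $C_1$ consecutive points of the line, and the overlap of consecutive translates lies in the segment. Therefore
$$\lambda^{(k+1)}_1-\lambda^{(k)}_1=C_1-O(s)=(1+o(1))N.\tag{8}$$

*Step 5: the contradiction.* Every $\pi(\lambda^{(k)})$ belongs to $\pi(z)-\pi(Q)$. The $q+1$ sets $\pi(\lambda^{(k)}+X)$ thus lie in one cube of side $3N$, and in $\pi(\Lambda_0)$. By (6), (7), and the choice of $q$, two of them intersect.

For some $k>k'$ and $x,x'\in X$, the vector $\lambda^{(k)}+x-\lambda^{(k')}-x'$ therefore lies on the first axis. It belongs to $\Lambda_{d_2}$, so it equals $p\nu e_1$ for an integer $p$. By (8),
$$p\nu=(k-k'+o(1))N.$$
Since $\nu\ge\eta N/3$, it follows that
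$$1\le p\le\frac{3(q+1)}\eta,\qquad\frac1{q+1}\le\frac N\nu\le\frac3\eta,\qquad\frac N\nu=\frac p{k-k'}+o(1).$$

The fraction $p/(k-k')$ belongs to a finite set of rationals depending only on $K$. On the other hand, $N/\nu=2^{\ell/K}$ for a bounded integer $\ell$ not divisible by $K$. It belongs to a finite set of irrationals depending only on $K$. The two sets are a positive distance apart, which is a contradiction for large $m$. ∎

## 5 Scans with Tilted Keys

### 5.1 Changing only the keys

Choose integers $\alpha\ge1$ and $b\ge2$ with $\mu=m-(K-1)\alpha\ge0$. Define
$$g_1=1,\qquad g_{j+1}=2^{m-j\alpha}-b\,g_j\quad(1\le j<K).\tag{9}$$
Write
$$n'=2^\mu,\qquad G=b^{K-1},\qquad\sigma=(-1)^{K-1},\qquad\psi(a)=\sum_{j=1}^Ka_j(-b)^{j-1}.$$
Then $\varphi(a)\equiv\psi(a)\pmod{n'}$.

Repeated division by $-b$ writes each integer $y$ uniquely as $\psi(a)$ with $0\le a_j<b$ for $j<K$ and $a_K\in\mathbb Z$. The first $K-1$ digits contribute less than $G$ in absolute value, so
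$$|a_K-\sigma y/G|<1.\tag{10}$$

**Theorem 8.** For fixed $K\ge2$, the replicated scan can be evaluated with $K$ keys and at most $KN+O(\sqrt{mN})$ calls, at monoid depth $m$ and with $2m-1$ packed compositions.

*Proof.* By Section 3.2, it suffices to synthesize one offset of each valuation $0,\dots,m-1$.

For $j<K$ and $0\le i<\alpha$, the offset $2^i(bg_j+g_{j+1})$ has valuation $m-j\alpha+i$. This handles all valuations from $\mu$ upward with $(K-1)(2^\alpha-1)(b+1)$ calls.

For $v<\mu$, use the digits of $\sigma2^v$ as call counts. The last digit is nonnegative by (10). The resulting offset is congruent to $\sigma2^v$ modulo $2^\mu$, so it has valuation $v$. It costs at most $(K-1)b+2^v/G$ calls.

Take $b=\lceil N/2^\alpha\rceil$. Then
$$(2^\alpha-1)(b+1)\le N+2^{\alpha+1},\qquad\frac{n'}G=\frac n{(2^\alpha b)^{K-1}}\le N.\tag{11}$$
The total is at most $KN+(K-1)(2^{\alpha+1}+mb)$. The choice $\alpha=\lfloor\frac12\log_2(mN)\rfloor$ is admissible for large $m$ and gives the stated bound. The monoid gates of the replicated scan are unchanged. ∎

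**An explicit two-key example.** Let $m=2k+11$, $g_1=1$, and $g_2=2^{k+10}-25$. The following call counts realize the lowest ten valuations with $127$ calls in total.

| valuation | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| calls of $g_1$ | 1 | 2 | 4 | 1 | 2 | 4 | 11 | 22 | 19 | 13 |
| calls of $g_2$ | 0 | 0 | 0 | 1 | 2 | 4 | 3 | 6 | 11 | 21 |

Since $25\cdot41=2^{10}+1$, the offsets $2^i(g_1+41g_2)$ with $0\le i<k$ realize the next $k$ valuations. The offsets $2^i(25g_1+g_2)$ with $0\le i\le k$ realize the rest. The total is $94\cdot2^k+59$, while $U(m,2)=96\cdot2^k-2$. The new keys are better for every odd $m\ge21$.

### 5.2 Routing over short distances

The factor $\sqrt m$ in Theorem 8 comes from spending $O(b)$ corrective calls at each of the last $\mu$ levels. We will replace these corrections by a bounded number of rearrangements.

From now on use (9) with $\alpha=\lfloor m/(2K)\rfloor$ and $b=\lceil N/2^\alpha\rceil$. Thus $b=\Theta(\sqrt N)$ and $n'/G=(1+o(1))N$. Put $n''=8^{K-1}n'$, which divides $n$ for large $m$. All vectors routed in this subsection have period $n''$, so we regard the slots as elements of $\mathbb Z_{n''}$.

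The vector $u=be_{K-1}+e_K$ satisfies
$$\varphi(u)=n',\qquad\psi(u)=0.\tag{12}$$
Call an offset *short* if it is congruent modulo $n'$ to an integer of size $O(G)$. Every short offset can be synthesized with $O(b)$ calls, only $O(1)$ of which use key $K$. To see this, take the digits of that integer. By (10) and (12), adding a bounded multiple of $u$ makes the last digit nonnegative and corrects the residue modulo $n''$.

We use the following theorem of Leighton, Maggs, and Rao [LMR94]. Suppose packets follow prescribed edge-simple paths of length at most $\ell$ in a directed network, and at most $c$ paths use any edge. Then all packets can be delivered in $O(c+\ell)$ steps, with each edge carrying at most one packet per step.

**Lemma 9 (Local routing).** Consider a public family of requests, each copying an available value from one slot to another at a short offset. Suppose that every $b$ consecutive residues modulo $n'$ contain $O(b)$ sources and destinations, counted with multiplicity. Then $O(b)$ calls serve all requests.

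*Proof.* Use the network on $\mathbb Z_{n''}$ with edges $p\to p+g_i$. One step of this network takes $K$ calls with public selection. By [LMR94], it suffices to find paths with length and congestion $O(b)$. We randomize the intermediate positions, as in [VB81].

For each request $p\to p'$, independently choose uniform $a_1,\dots,a_{K-1}\in\{0,\dots,b-1\}$. Its walk has three parts:

1. Use key $i$ exactly $a_i$ times, for $i=1,\dots,K-1$.
2. Follow a fixed synthesis of the short offset $p'-p-(b-1)\sum_{i<K}g_i$.
3. Use key $i$ exactly $b-1-a_i$ times, for $i=K-1,\dots,1$.

Fix an edge of key $i$. A walk can use it in part 1 only if its source is within $b^i$ of the edge modulo $n'$. There are $O(b^i)$ such requests. For each of them, the edge determines $a_1,\dots,a_{i-1}$ by uniqueness of digits, so the probability of using it is at most $b^{1-i}$. The expected load from part 1 is $O(b)$. The same argument from the destinations handles part 3.

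Only $O(G)$ requests can reach the edge in part 2. Each has $O(b)$ steps there, and the position of each step is uniform on $G$ distinct slots. The expected load is again $O(b)$.

By the Chernoff bound, the load exceeds a suitable constant multiple of $b$ with probability at most $2^{-b}$. There are only $b^{O(1)}$ edges, so some choice has congestion $O(b)$ everywhere. Deleting cycles makes the paths simple. ∎

### 5.3 The matching construction

**Theorem 10.** For fixed $K\ge2$, one has $R_{\rm br}(m,K)\le KN+O(\sqrt N)$.

*Proof.* Put $t=\lceil\log_2b\rceil$ and $B=2^{t(K-1)}$, so that $G\le B<(2b)^{K-1}$. We maintain the states $A$ and $E$ through three phases. The state $E$ is never rotated.

*Phase 1: tilted exchanges.* Run the first $(K-1)\alpha$ levels as in Theorem 8. By (11), this costs at most $(K-1)N+O(\sqrt N)$ calls. The current blocks are now the residue classes modulo $n'$. Since $A$ has period $n'$, all further routing can take place in $\mathbb Z_{n''}$.

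*Phase 2: one pass around parallel tracks.* We advance to the residue classes modulo $B$. The class $c\in\{0,\dots,B-1\}$ consists of $J=n'/B$ current blocks, at the addresses
$$c+\sigma jB\pmod{n'},\qquad0\le j<J.$$
We place their products on a closed track and stream all tracks simultaneously.

Start with the digit vector of $\sigma n'$ and add a bounded nonnegative multiple of $u$. By (10) and (12), we obtain a nonnegative vector $\lambda$ with
$$\varphi(\lambda)\equiv0\pmod{n''},\qquad\psi(\lambda)=\sigma n',\qquad\lambda_i=O(b)\quad(i<K).$$
Its last coordinate $W=\lambda_K$ satisfies $n'/G-1<W\le N+O(1)$. In particular, $W\ge J$.

For $y\in\mathbb Z$, let $z_y=\lfloor y\lambda/W\rfloor$, rounded coordinatewise. With $\Xi=\{0,1\}^{K-1}\times\{0\}$, we have
$$z_{y+W}=z_y+\lambda,\qquad z_{y+y'}-z_y-z_{y'}\in\Xi,\qquad\psi(z_y)=\frac{\sigma yn'}W+O(G).\tag{13}$$

Assign to each class $c$ a different pair $(o_c,\ell_c)$. Here $0\le\ell_c<8^{K-1}$, the last coordinate of $o_c\in\mathbb Z^K$ is zero, and its other coordinates are even integers in $[0,b/2]$. There are at least $8^{K-1}(b/4)^{K-1}>B$ such pairs. Define the track slots by
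$$T(c,y,\xi)=\varphi(o_c+z_y+\xi)+\ell_cn'\in\mathbb Z_{n''},\qquad y\in\mathbb Z_W,\ \xi\in\Xi.$$

These slots are distinct. Suppose $T(c,y,\xi)=T(c',y',\xi')$, with representatives satisfying $|y-y'|\le W/2$. Put
$$\Delta=(o_c+z_y+\xi)-(o_{c'}+z_{y'}+\xi').$$
The integer $\psi(\Delta)=\sigma(y-y')n'/W+O(G)$ is divisible by $n'$ and has absolute value less than $n'$. It is zero, and hence $|y-y'|=O(1)$.

Since $\lambda_i/W\to0$ for $i<K$, we get $|\Delta_i|\le b/2+2<b$ for those $i$. Reducing $\psi(\Delta)=0$ successively modulo $b$ now gives $\Delta=0$. The last coordinate gives $y=y'$, and parity gives $\xi=\xi'$ and $o_c=o_{c'}$. Finally $\ell_c=\ell_{c'}$, so $c=c'$.

The numbers $y_j=\lfloor jW/J\rfloor$ are distinct for $0\le j<J$. Copy the product of block $(c,j)$ to $T(c,y_j,\xi)$ for every $\xi\in\Xi$. By (13), both the source and the destination are $\sigma jB+O(G)$ modulo $n'$. Every slot takes part in $O(1)$ requests, so Lemma 9 does this in $O(b)$ calls. Since the destinations are distinct, all copies fit in one vector.

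Rotate that vector successively by $\varphi(z_{y+1}-z_y)$ for $y=0,\dots,W-1$. The increments are nonnegative, and the total cost is $\sum_i\lambda_i\le N+O(b)$.

During this pass, each slot $T(c,y,0)$ sees all $J$ products of class $c$. Indeed, given $j$, choose $0\le y'<W$ with $y_j+y'\equiv y\pmod W$. The copy with
$$\xi=z_{y_j+y'}-z_{y_j}-z_{y'}$$
occupies that slot after $y'$ steps.

Slot $T(c,y_j,0)$ can therefore form the product of class $c$, and the product of the blocks logically preceding $(c,j)$ in that class. Lemma 9 returns these two values to the $8^{K-1}$ slots of block $(c,j)$ in $O(b)$ calls. We then update $A$ and $E$ as in Section 3.2.

*Phase 3: the remaining levels.* For $i=K-2,\dots,0$, we advance from classes modulo $2^{t(i+1)}$ to classes modulo $2^{ti}$. Group together the slots that agree outside address bits $ti,\dots,t(i+1)-1$. Each group has one slot from each of the $2^t$ current blocks within one larger block.

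Choose a leader in each group. For $i=0$, take the member whose lowest $t$ bits are zero. For $i>0$, take the member whose $t$ varying bits equal its lowest $t$ bits. In either case, each aligned run of $2^t$ addresses contains exactly one leader.

The members send $A$ to their leader, which returns the two products that each member needs. All offsets have size less than $B$, and each leader handles $O(b)$ requests. Lemma 9 applies, so each of the $K-1$ rounds costs $O(b)$ calls.

The scan is now complete. The three phases use at most $(K-1)N+N+O(\sqrt N)$ calls. ∎

Proposition 2 and Theorems 3 and 10 together prove Theorem 1.

## 6 Related Work

### 6.1 Packed scans and rotation keys

The closest work is [BMOY26]. The model, the replicated scan, the coefficient box, the bounds $L$ and $U$, and the exact value for $K\mid m$ all come from that paper. We know of no earlier improvement to either bound. Its counting argument asks which inputs can reach an output. Our lower bound also uses the order of the factors and the capacity of a call.

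Proposition 2 is the standard mixed-radix form of the Kogge–Stone scan [KS73], included as a benchmark. Lee et al. [LLKN23] reduce key transmission by letting the server derive keys, whereas our budget counts every key available online. Ma et al. [MFG+24] reduce rotations and keys for slot permutations, in which values are moved without being combined.

### 6.2 Circulant networks, lattices, and routing

Describing routes in a circulant network by count vectors modulo a lattice is classical; see Wong and Coppersmith [WC74]. The axis vector of Section 4.4 resembles the conclusion of Hajós's theorem [Haj42], that a lattice tiling by cubes contains two cubes sharing a full facet. We do not use that theorem. Our box only approximately tiles, and Proposition 2 shows that the covering condition alone cannot imply Theorem 3.

Lemma 9 combines the random intermediate destinations of Valiant and Brebner [VB81] with the scheduling theorem of [LMR94]. The digit expansion in Section 5.1 is the usual negative-base expansion.

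## 7 Conclusion

Under a fixed budget of $K\ge2$ keys and for large $m$, bit reversal is free exactly when $K$ divides $m$. In every other case it costs $\Theta(2^{m/(2K)})$ more calls than natural order. The counting bound has the correct leading term, and the constant-factor loss of the dyadic construction can be removed by changing the keys alone.

It remains open to determine the second-order constant and the behavior when $K$ grows with $m$. We also do not know whether an excess of $O(\sqrt N)$ can be achieved with only $O(m)$ packed compositions.
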